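\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[round]{natbib}
\usepackage[sf,bf]{titlesec}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\setlist[enumerate]{label=\alph*.}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rad}{\mathcal{R}_n}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jx}{\langle\xi\rangle}

\title{\textbf{\textsf{Sharp Limits of Moment-Bounded Neural Network Sieves}}}
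\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fallahgoul (2025) bases neural network significance tests on a sieve with free weights, any Lipschitz activation, and a bound on $\E[f(X)^2]$ alone, and asserts that its Rademacher complexity at width $H$ is $O(H/\sqrt n)$. We determine how much of this program can be carried out. First, for every non-affine Lipschitz activation, three hidden units keep the complexity above a fixed constant at every sample size. Among activations of polynomial growth, a second-moment bound controls every width exactly when universal approximation fails. Second, adding $\E|\nabla f(X)|^2$ to the bound restores control of one hidden layer for all continuous activations at once. On $[-1,1]^d$ with $d\ge3$, the best bound valid for all activations has exact order $H^{(d-2)/(2d-2)}/\sqrt n$, for all $H$ and $n$ and with no logarithmic factor. When $H\le n^{1-1/d}$, even a uniform bound on the gradient does not improve this order. We also find the exact order for every Sobolev index and for sums of multivariate ridge functions. Third, we derive guarantees for least squares and for the significance statistic that do not depend on the activation.
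\end{abstract}

\section{Introduction}

Gradient-based significance tests fit a neural network by least squares and measure the influence of an input by its mean squared partial derivative. The theory of \citet{horel2020} and \citet{ffl2024} requires bounded weights. \citet{farrell2021} analyze least squares without that requirement, using the pseudo-dimension of ReLU networks and a uniform bound on the fitted function. \citet{fallahgoul2025} proposes to go further. He allows any Lipschitz activation, imposes only $\E[f(X)^2]\le M$, and states that networks of fixed depth and width $H$ then have Rademacher complexity $O(H/\sqrt n)$ (his Section 2.5 and Lemma G.3).

This proposal raises a question of independent interest. Can moments of the fitted function control a network when nothing is known about its weights or its activation, and at what cost in the width? The two standard methods give no answer. Norm-based bounds \citep{bm2002} require control of the weights, which norms of the function do not supply \citep{prv2021}. Pseudo-dimension bounds \citep{bhlm2019} require special activations, since there are smooth sigmoids for which two hidden units have infinite pseudo-dimension \citep{sontag1992}.

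Our answer has three parts. First, moments of the function alone fail for \emph{every} non-affine Lipschitz activation. The complexity of the proposed sieve is at least $\sqrt M$ for all $n$ as soon as $H\ge3$. For activations of polynomial growth, the second-moment bound controls all widths if and only if the activation is a polynomial. These are the activations excluded by the universal approximation theorem of \citet{leshno1993}.

Second, one more moment repairs the construction for one hidden layer. For $d\ge3$ and a design density bounded above and below on $[-1,1]^d$, we prove that
\begin{equation}\label{eq:headline}
\sup_{\psi}\ \E\,\Rad\Big\{f=c+\sum_{k=1}^H a_k\psi(w_k\cdot x+b_k):\ \E\big[f(X)^2+|\nabla f(X)|^2\big]\le1\Big\}
\ \asymp\ \frac{H^{\frac{d-2}{2d-2}}}{\sqrt n}
\end{equation}
for all $H$ and $n$. The upper bound covers all continuous $\psi$, and a single smooth $1$-Lipschitz activation attains the lower bound. The order is below $\sqrt{H/n}$, and so is smaller than the one originally asserted. The added moment is the sum of the $d$ significance functionals themselves. Equation \eqref{eq:headline} is one case of Theorem \ref{thm:main}, which treats derivatives of any order and units that depend on several linear forms.

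Third, we use these bounds to obtain oracle inequalities for least squares. We also identify the exact order of derivative at which the sample significance statistic obeys a uniform law of large numbers for all activations.

Two lines of work are closest in aim. \citet{munn2024} use $\E|\nabla f(X)|^2$ as a capacity measure and state a generalization bound that is free of width and depth. Our lower bounds show that the Rademacher complexity under this constraint depends on both. Work on the law of robustness constrains the Lipschitz constant of a shallow network and leaves its weights free \citep{bln2021,shmalo2026}. That work concerns high dimension, whereas our constants depend on $d$. In fixed dimension we need only a second moment of the gradient, allow every activation, and find the exact power of the width. We know of no earlier sharp bound in this generality.

Our proofs borrow from approximation theory and signal processing. The compatibility of ridge functions with orthogonal polynomials on a ball goes back to \citet{logan1975}. It underlies the approximation theorems of \citet{petrushev1998}, \citet{maiorov1999} and, for multivariate ridge functions, \citet{geuchen2024}. Our extremal activation follows the idea of \citet{mp1999}. \citet[Proposition 2.1]{ostrovskii2026} builds a reproducing filter for a finite-dimensional shift-invariant space of sequences by projecting complex exponentials onto it. We apply his construction to an infinite-dimensional space of ridge sums and bound the mass of the filter at each frequency scale. This removes the need to cover either the weights or the directions.

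Section \ref{sec:frame} sets out the framework. Section \ref{sec:results} states and discusses the results, and Section \ref{sec:concl} concludes. The appendices contain the proofs, followed by the supporting lemmas and the standard inequalities that we use.

\section{Framework and Preliminaries}\label{sec:frame}

\subsection{Regression Setting and Derivative Moments}

Let $d\ge2$ and $\X=[-1,1]^d$. We observe $n$ independent copies of $(X,Y)$, where $Y=f_\star(X)+\varepsilon$ and $\E[\varepsilon\mid X]=0$. The following assumption is in force throughout.

\begin{assumption}[Design]\label{ass}
The law $P$ of $X$ has a density on $\X$ with values in $[K^{-1},K]$.
\end{assumption}

Write $\hat u(\xi)=\int u(x)e^{-\ii\xi\cdot x}dx$ and $\jx=(1+|\xi|^2)^{1/2}$. Since $H$ denotes the width, we write $W^r$ for the $L^2$ Sobolev space of real order $r\ge0$, with norms
\[
\|u\|_{W^r(\R^d)}^2=(2\pi)^{-d}\int\jx^{2r}|\hat u(\xi)|^2d\xi,\qquad
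\|f\|_{W^r}=\inf\big\{\|u\|_{W^r(\R^d)}:u=f\text{ a.e.\ on }\X\big\}.
\]
For integer $r$, Assumption \ref{ass} and the extension theorem (Appendix \ref{app:ineq}) give
\[
\|f\|_{W^r}^2\asymp\sum_{|\alpha|\le r}\E\big[(\partial^\alpha f(X))^2\big],
\]
so a Sobolev constraint is a moment bound. We also write $\|f\|_{C^s}=\max_{|\alpha|\le s}\sup_\X|\partial^\alpha f|$.

\subsection{Network Classes and Sieve Spaces}

\begin{definition}[Networks and Ridge Sums]
For a continuous $\psi:\R\to\R$, let $\cN_\psi(H,L)$ be the class of fully connected networks with activation $\psi$, with $L$ hidden layers of at most $H$ units, an affine output, and unrestricted weights. Let $\cS(H,m)$ be the class of functions
\[
f(x)=\sum_{k=1}^Hg_k(A_kx),\qquad A_k\in\R^{m\times d},\quad g_k:\R^m\to\R\text{ continuous}.
\]
\end{definition}

Every $\cN_\psi(H,1)$ is contained in $\cS(H,1)$. More generally, $\cS(H,m)$ contains any sum of $H$ networks, of any depth, whose first hidden layers have at most $m$ units each.

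\begin{definition}[Moment-Bounded Sieves]
For $1\le p<\infty$ and $r\ge0$, set
\begin{align*}
\cM^\psi_p(H,L)&=\{f\in\cN_\psi(H,L):\E|f(X)|^p\le1\},\\
\cD^\psi_r(H,L)&=\{f\in\cN_\psi(H,L):\|f\|_{W^r}\le1\},\\
\cS_r(H,m)&=\{f\in\cS(H,m):\|f\|_{W^r}\le1\}.
\end{align*}
\end{definition}

The sieve of \citet{fallahgoul2025} is $\sqrt M\,\cM_2^\psi(H,L)$. In all three classes the constraint applies only to the total $f$. Individual units may be arbitrarily large or rough, and their directions may be arbitrarily close.

\subsection{Rademacher Complexity and the Significance Statistic}

With independent uniform signs $\epsilon_i$, the empirical Rademacher complexity is
\[
\Rad(\F)=\E_\epsilon\sup_{f\in\F}\frac1n\sum_{i=1}^n\epsilon_if(X_i).
\]
Our classes are separable, so the suprema are measurable. The significance functional of the $j$th input and its sample version are
\[
\cT_j[f]=\E\big[(\partial_jf(X))^2\big],\qquad \cT_{j,n}[f]=\frac1n\sum_{i=1}^n(\partial_jf(X_i))^2 .
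\]

\section{Limits of Scale-Insensitive Complexity Control}\label{sec:results}

\subsection{Moments of the Function Alone}

\begin{theorem}[Lower Bound for Every Lipschitz Activation]\label{thm:lip}
Let $\psi$ be Lipschitz and not affine, and let $H\ge3$, $L\ge1$ and $1\le p<\infty$. For every $n$, almost surely,
\[
\Rad\big(\cM_2^\psi(H,L)\big)\ge1\qquad\text{and}\qquad\Rad\big(\cM_p^\psi(H,L)\big)\ge\tfrac12 .
\]
\end{theorem}

Three units are therefore as complex as the class of all functions with values $\pm1$. This disproves Lemma G.3 of \citet{fallahgoul2025}. By homogeneity it also disproves the localized bound in his Lemma G.2, taken around the zero function. We use none of his results below. The proof shows that every activation produces either narrow spikes, as ReLU does, or persistent oscillations, as the sine does. The next theorem extends this obstruction beyond Lipschitz activations.

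\begin{theorem}[Polynomial Dichotomy]\label{thm:dich}
Let $\psi$ be continuous and write $\cM=\cM_2^\psi(H,1)$.
\begin{enumerate}
\item If $\psi$ is a polynomial, then $\E\Rad(\cM)=O(n^{-1/2})$ uniformly in $H$.
\item Suppose that $\psi$ is not a polynomial, that $|\psi(t)|\le C(1+|t|)^\kappa$ for an integer $\kappa\ge0$, and that $H\ge\kappa+2$. Then $\inf_n\E\Rad(\cM)>0$. If moreover $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$, then for every $n$
\[
\inf_{\hat f}\sup_{f_\star\in\cM}\E\|\hat f-f_\star\|_{L^2(P)}^2=1,
\]
where the infimum is over all estimators.
\item Some growth condition is needed in part b. For $\psi(t)=e^t$ and each fixed $H$, $\E\Rad(\cM)\to0$.
\end{enumerate}
\end{theorem}

In part b the target ranges over the sieve itself, and the estimator $\hat f=0$ is exactly minimax at every sample size. Replacing Rademacher complexity by another complexity measure thus cannot make this class learnable.

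\subsection{Exact Complexity under Derivative Moments}

For $1\le m<d$, $r>m/2$ and real $H\ge1$, define
\[
\Lambda_{r,m}(H)=
\begin{cases}
H^{\frac{d-2r}{2(d-m)}},& r<d/2,\\
\sqrt{\log(eH)},& r=d/2,\\
1,& r>d/2.
\end{cases}
\]

\begin{theorem}[Exact Order]\label{thm:main}
Let $1\le m<d$ and $r>m/2$. There are constants $c,C>0$, depending only on $d$, $r$ and $K$, such that the following hold for all $H,n\ge1$.
\begin{enumerate}
\item $\E\Rad(\cS_r(H,m))\le C\Lambda_{r,m}(H)/\sqrt n$.
\item For every sample, $\Rad(\cS_r(H,m))\ge c\Lambda_{r,m}(H)/\sqrt n$.
\item If $r<d/2$ is an integer and $n\ge H^{d/(d-m)}$, then
\[
\E\Rad\{f\in\cS(H,m):\|f\|_{C^r}\le1\}\ge c\Lambda_{r,m}(H)/\sqrt n .
\]
\end{enumerate}
There is one bounded, infinitely differentiable, $1$-Lipschitz activation $\psi_*$ such that, for $m=1$, parts b and c remain true with $\cN_{\psi_*}(H,1)$ in place of $\cS(H,1)$.
\end{theorem}

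Taking $r=m=1$ gives \eqref{eq:headline}. In dimension two the corresponding order is $\sqrt{\log(eH)/n}$. Neither restriction would suffice alone. The unit ball of $W^1$ has infinite complexity for $d\ge2$, and bounded width is insufficient by Theorem \ref{thm:lip}.

Part c shows that stronger moments of the gradient bring no gain. For $d\ge3$ and $H\le n^{1-1/d}$, the order in \eqref{eq:headline} is unchanged under the constraint $\|f\|_{L^p(P)}+\|\nabla f\|_{L^p(P)}\le1$, for any $2\le p\le\infty$. This range of widths contains the regime $H=o(\sqrt n)$ of \citet{fallahgoul2025}.

Part a also gives the cost of fitting noise. Let $d\ge3$. By Markov's inequality, with probability at least $0.9$, every $f\in\cS(H,1)$ with $n^{-1}\sum_i\epsilon_if(X_i)\ge1/2$ satisfies
\[
\|f\|_{W^1}\ge c\sqrt n\,H^{-(d-2)/(2d-2)} .
\]
In fixed dimension this exceeds the order $\sqrt{n/H}$ in the conjecture of \citet{bln2021}. Their conjecture asks for a constant independent of $d$, which we do not address.

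The restriction $r>m/2$ cannot be relaxed, and \eqref{eq:headline} does not survive a second hidden layer.

\begin{proposition}[Necessity of the Conditions]\label{prop}
The following classes have $\Rad=\infty$ for every sample.
\begin{enumerate}
\item $\cS_r(1,m)$ and $\cD_r^{\psi_*}(m,L)$, when $1\le m\le d$, $0\le r\le m/2$ and $L\ge2$. For $m=1$ one may also take $L=1$.
\item $\cD_1^{\mathrm{ReLU}}(2d,L)$, when $d\ge3$ and $L\ge2$.
\end{enumerate}
\end{proposition}

Since $\cN_\psi(H,L)\subset\cS(1,H)$, networks of depth $L\ge2$ and width $H<d$ are controlled for all activations exactly when $r>H/2$. Once $H\ge d$ they need $r>d/2$, as does the whole Sobolev ball.

\begin{remark}
The shape of the domain matters in Theorem \ref{thm:main}. Suppose instead that $X$ is uniform on the Euclidean unit ball, and let $\delta=1-|X_1|$. The single unit $f(x)=(x\cdot X_1/|X_1|-1+2\delta)_+$ has $f(X_1)=\delta$ and lives on a cap of volume $O(\delta^{(d+1)/2})$. After normalization in $W^1$, its value at $X_1$ is at least $c\delta^{(3-d)/4}$. By Lemma \ref{lem:osc}a, the expected complexity on the ball is infinite for $d\ge7$.
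\end{remark}

\subsection{Consistency of Least Squares}

\begin{theorem}[Activation-Free Oracle Inequalities]\label{thm:ls}
Suppose that $|Y|\le B$. Let $1\le m<d$ and $r>m/2$, and let $\F$ be a nonempty subset of $\cS_r(H,m)$. Let $\hat f_n\in\F$ be an estimator that minimizes $n^{-1}\sum_i(Y_i-f(X_i))^2$ to within $1/n$, and put $\Delta=\inf_{f\in\F}\|f-f_\star\|^2_{L^2(P)}$.
\begin{enumerate}
\item With $[\,\cdot\,]_B$ denoting truncation to $[-B,B]$,
\[
\E\big\|[\hat f_n]_B-f_\star\big\|_{L^2(P)}^2\le\Delta+C\Lambda_{r,m}(H)/\sqrt n .
\]
\item If the members of $\F$ are bounded by $B$ and $H\le n$, then for each $\gamma<2r/(2r+m)$,
\[
\E\|\hat f_n-f_\star\|_{L^2(P)}^2\le2\Delta+C(H/n)^{\gamma}.
\]
\end{enumerate}
The constants depend only on $d$, $r$, $K$, $B$ and $\gamma$.
\end{theorem}

The stochastic term claimed for the squared error in Theorem 1 of \citet{fallahgoul2025} is $H/\sqrt n$. For the gradient-bounded sieve $\cD_1^\psi(H,1)$, part a replaces $H$ by less than its square root. Part b adds the uniform bound used by \citet{farrell2021} and gives any exponent below $2/3$, in every dimension and for every activation. The limiting exponent $2r/(2r+m)$ is the classical one for a single function of $m$ variables \citep{stone1982}.

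\subsection{Uniform Convergence of the Significance Statistic}

\begin{theorem}[Threshold for the Sample Statistic]\label{thm:stat}
\leavevmode
\begin{enumerate}
\item Let $r>3/2$. The members of $\cS_r(H,1)$ are continuously differentiable in the open cube. If $0<\theta\le1/2$ and $\theta<(2r-3)/(d-1)$, then
\[
\E\sup_{f\in\cS_r(H,1)}\big|\cT_{j,n}[f]-\cT_j[f]\big|\le C\Lambda_{r-1,1}(H)^2\,n^{-\theta},
\]
where $C$ depends only on $d$, $r$, $K$ and $\theta$.
\item Let $1\le r\le3/2$. For every sample, $\cT_{j,n}$ is unbounded on $\cD_r^{\psi_*}(1,1)$, although $\cT_j$ is bounded there.
\end{enumerate}
\end{theorem}

Moments of second derivatives therefore suffice in every dimension. For example, take $m=1$ and $r>3/2$ in Theorem \ref{thm:ls}b. Suppose that $f_\star\in W^r$, $\Delta\to0$, $H=o(n)$ and $\Lambda_{r-1,1}(H)^2=o(n^\theta)$. The interpolation inequality \eqref{eq:interp} gives $\|\hat f_n-f_\star\|_{W^1}\to0$ in probability. Part a then yields $\cT_{j,n}[\hat f_n]\to\cT_j[f_\star]$ in probability.

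\section{Conclusion}\label{sec:concl}

Moments of a network's output cannot replace weight constraints for any non-affine Lipschitz activation. Moments of its gradient can, provided that there is one hidden layer, and we have found the exact cost in the width. Deep and wide networks with an arbitrary activation require as many derivatives as an unrestricted function.

Our bounds are sharp over the family of all activations, and a particular activation may do better. We have not tracked the dependence of the constants on $d$. We have also established only consistency of the significance statistic. Its null distribution over the repaired sieve remains to be determined.

\appendix

\section{Proof of Theorem \ref{thm:lip}}

We use networks that depend only on the first coordinate $X^{(1)}$ of $X$. A second difference of $\psi$ is compressed horizontally, and the argument splits according to its long-run average size.

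\medskip\noindent\textbf{Step 1: Reduction to One Hidden Layer}

A non-constant Lipschitz function has a nonzero derivative at some point $t_0$. As $\eta\to0$,
\[
\frac{\psi(t_0+\eta y)-\psi(t_0)}{\eta\psi'(t_0)}\to y
\]
uniformly for bounded $y$. Extra layers can thus approximate the identity. After rescaling by factors tending to one, every member of $\cM_p^\psi(H,1)$ is a uniform limit on $\X$ of members of $\cM_p^\psi(H,L)$. We may take $L=1$.

\medskip\noindent\textbf{Step 2: A Second Difference}

Since $\psi$ is continuous and not affine, there is $h>0$ for which
$g(t)=\psi(t+h)-2\psi(t)+\psi(t-h)$
is not identically zero. Every function $x\mapsto ag(wx_1+b)$ is a network with three units. The Lipschitz property shows that both $g$ and its primitive $\int_{t-h}^t(\psi(s+h)-\psi(s))\,ds$ are bounded. The function
\[
A(T)=\sup_{b\in\R}\int_b^{b+T}|g|^p
\]
is subadditive and is at most $T\|g\|_\infty^p$. By Fekete's lemma, $A(T)/T$ has a limit $\mu\ge0$ as $T\to\infty$.

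\medskip\noindent\textbf{Step 3: Spikes when $\mu=0$}

Choose $b$ with $g(b)\ne0$. For $z\in[-1,1]$ put $g_k(t)=g(k(t-z)+b)$. These functions are uniformly bounded, and $\int_{-1}^1|g_k|^p\le A(2k)/k\to0$. Hence $\E|g_k(X^{(1)})|^p\to0$, while $g_k(z)=g(b)$. The class $\cM_p^\psi(H,1)$ is therefore unbounded at every point of $\X$. Lemma \ref{lem:osc}a gives $\Rad=\infty$.

\medskip\noindent\textbf{Step 4: Oscillations when $\mu>0$}

Choose $b_k$ so that $g_k(t)=g(kt+b_k)$ satisfies $\int_{-1}^1|g_k|^p\to2\mu$. For every interval $I\subset[-1,1]$,
\[
\int_I|g_k|^p\le A(k|I|)/k\to\mu|I| .
\]
Applying this also to the intervals complementary to $I$ shows that $\int_I|g_k|^p\to\mu|I|$. The bounded primitive gives $\int_Ig_k\to0$. Thus $g_k\to0$ and $|g_k|^p\to\mu$ weak-$*$ in $L^\infty[-1,1]$. In particular, $\E|g_k(X^{(1)})|^p\to\mu$.

Pass to a subsequence with a Young measure $(\nu_t)$. For almost every $t$, the measure $\nu_t$ has mean zero and $p$th absolute moment $\mu$. Let $\ell(t)$ be half the diameter of its support. The convex hull of the support contains zero, so $\ell(t)\ge\mu^{1/p}/2$. When $p=2$, the variance is at most $\ell(t)^2$, so $\ell(t)\ge\mu^{1/2}$. Normalize each $g_k$ in $L^p(P)$ and apply Lemma \ref{lem:osc}b. Almost surely,
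\[
\Rad\big(\cM_p^\psi(H,1)\big)\ge\frac{1}{n\mu^{1/p}}\sum_{i=1}^n\ell\big(X_i^{(1)}\big),
\]
which gives both bounds. \qed

\section{Proof of Theorem \ref{thm:dich}}

Constants in this proof may depend on $\psi$.

\medskip\noindent\textbf{Step 1: Polynomial Activations}

The class lies in a space of polynomials whose dimension $D$ does not depend on $H$. Expanding in an $L^2(P)$-orthonormal basis and applying Cauchy--Schwarz gives $\E\Rad(\cM)\le\sqrt{D/n}$.

\medskip\noindent\textbf{Step 2: A Weakly Null Sequence}

Assume the hypotheses of part b, and write $\Delta_hv=v(\cdot+h)-v$. A continuous function annihilated by $\Delta_h^{\kappa+1}$ for all $h>0$ has vanishing distributional derivative of order $\kappa+1$, and so is a polynomial. Hence $g=\Delta_h^{\kappa+1}\psi$ is not identically zero for some $h>0$. It uses $\kappa+2$ units.

Let $N(w)=\|g(w\,\cdot)\|_{L^2[-1,1]}$. For large $w$ we have $cw^{-1/2}\le N(w)\le Cw^\kappa$. For $\varphi\in C_c^\infty(-1,1)$,
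\[
\int g(wt)\varphi(t)\,dt=\int\psi(wt)\,\Delta_{-h/w}^{\kappa+1}\varphi(t)\,dt=O(w^{-1}).
\]
The unit vectors $g_w=g(w\,\cdot)/N(w)$ therefore tend weakly to zero in $L^2[-1,1]$ as $w\to\infty$.

\medskip\noindent\textbf{Step 3: The Complexity Does Not Vanish}

Consider the inequality $|v(0)|\le C\|v\|_{L^2[-2,2]}$ for the functions $v(t)=g(wt+b)$. Suppose that it fails for every $C$. Translation then shows that $\cM$ is unbounded at every point of $\X$, and $\Rad(\cM)=\infty$ by Lemma \ref{lem:osc}a.

Suppose that it holds for some $C$. Translation now gives $\sup_{[-1,1]}|g(w\,\cdot)|\le C\sqrt3\,N(3w)$. Since $N(3^k)=O(3^{k\kappa})$, we have $N(3^{k+1})\le3^{\kappa+1}N(3^k)$ for infinitely many $k$. Along these $k$, the functions $g_{3^k}$ are uniformly bounded. A further subsequence has a Young measure $(\nu_t)$ with mean zero and $\int_{-1}^1\operatorname{Var}(\nu_t)\,dt=1$. The half-diameter $\ell(t)$ of its support is thus positive on a set of positive measure. A fixed multiple of each $g_w(x_1)$ lies in $\cM$. Lemma \ref{lem:osc}b gives $\E\Rad(\cM)\ge c\,\E\ell(X^{(1)})>0$ for all $n$.

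\medskip\noindent\textbf{Step 4: The Minimax Risk}

The zero estimator has risk at most one. For the reverse inequality fix $J\ge2$. By Step 2 and Assumption \ref{ass}, we can choose successively $f_1,\dots,f_J\in\cM$ of unit $L^2(P)$ norm whose pairwise inner products are at most $1/J$. Put the uniform prior on them, and let $\pi_1,\dots,\pi_J$ be the posterior probabilities. The Bayes risk is
\[
1-\E\Big\|\sum_k\pi_kf_k\Big\|_{L^2(P)}^2\ge1-\frac1J-\E\sum_k\pi_k^2 .
\]
The mutual information $\E\sum_k\pi_k\log(J\pi_k)$ is at most the average Kullback--Leibler divergence from the model $f_\star=0$, which is $n/(2\sigma^2)$. Each summand is at least $-1/J$. Splitting according to whether $\pi_k\le J^{-1/2}$ gives
\[
\E\sum_k\pi_k^2\le\frac1{\sqrt J}+\frac2{\log J}\,\E\sum_k\pi_k\log^+(J\pi_k)
\le\frac1{\sqrt J}+\frac2{\log J}\Big(\frac n{2\sigma^2}+1\Big).
\]
Letting $J\to\infty$ completes part b.

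\medskip\noindent\textbf{Step 5: The Exponential Activation}

We use a translation argument familiar from the theory of exponential sums; compare \citet{be2000} and \citet[Proposition 2.2]{ostrovskii2026}. Each $f\in\cM$ lies in a translation-invariant space $V$ of dimension at most $H+1$. For $x$ in the open cube, let $D$ be the box centered at zero with side lengths $1-|x_j|$. If $(v_k)$ is an orthonormal basis of $V$ in $L^2(D)$, then some $y\in D$ satisfies $\sum_kv_k(y)^2\le(H+1)/|D|$. Apply Cauchy--Schwarz to $f(\cdot+x-y)\in V$ at $y$. Since $D+x-y\subset\X$,
\[
f(x)^2\le K(H+1)\prod_{j=1}^d(1-|x_j|)^{-1}.
\]
Thus $\cM$ has an integrable envelope. It also has finite pseudo-dimension \citep{ms1993}. Such a class is Glivenko--Cantelli in mean \citep[Theorems 2.4.3 and 2.6.7]{vw1996}, and desymmetrization (their Lemma 2.3.6) gives $\E\Rad(\cM)\to0$. \qed

\section{Proof of Theorem \ref{thm:main}}

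Write $\Lambda=\Lambda_{r,m}$. The definition gives, for $a,b\ge1$,
\begin{equation}\label{eq:Lam}
\Lambda(a)^2\asymp\int_{|\xi|\le a^{1/(d-m)}}\jx^{-2r}d\xi,\qquad
\Lambda(ab)\le\Lambda(a)\Lambda(b),\qquad \Lambda(a)\le Ca^{\eta},
\end{equation}
where we can take $\eta<1/2$ because $r>m/2$. For the upper bound we divide the cube according to the distance from each pair of opposite faces. For the lower bounds we use polynomials.

\medskip\noindent\textbf{Step 1: The Upper Bound}

For $l\in\{0,1,2,\dots\}^d$, let $|l|=\sum_jl_j$ and
\begin{equation}\label{eq:cells}
\X_l=\{x:2^{-l_j-1}<1-|x_j|\le2^{-l_j}\text{ for all }j\}.
\end{equation}
These sets partition the open cube, and $\X_l$ has volume $2^{-|l|}$. The number $n_l$ of observations in $\X_l$ satisfies $\E\sqrt{n_l}\le(Kn2^{-|l|})^{1/2}$. Split the Rademacher sum over the cells and apply Lemma \ref{lem:cell} with $\alpha=0$, conditionally on the sample. By \eqref{eq:Lam},
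\[
\E\Rad(\cS_r(H,m))\le\frac Cn\sum_l\Lambda(2^{|l|}H)\,\E\sqrt{n_l}
\le\frac{C\Lambda(H)}{\sqrt n}\sum_l2^{-(1/2-\eta)|l|}.
\]
The series converges, which proves part a.

\medskip\noindent\textbf{Step 2: Reduction of the Lower Bounds to Polynomials}

Constant functions give complexity at least $c/\sqrt n$, so we may assume that $H$ exceeds a constant depending on $d$ and $r$. Put
\[
k=\lfloor H^{1/(d-m)}\rfloor-1,\qquad t=\lfloor k/(7\sqrt d)\rfloor\asymp H^{1/(d-m)} .
\]
By Lemma \ref{lem:poly}b, $\cS(H,m)$ contains the space $\Pi_k$ of polynomials of degree at most $k$. When $m=1$, Lemma \ref{lem:poly}c shows that $\Pi_k$ lies in the closure of $\cN_{\psi_*}(H,1)$ in every $C^s$ norm, and hence in $W^r$. It suffices to prove parts b and c for $\Pi_k$.

\medskip\noindent\textbf{Step 3: The Lower Bound for Every Sample}

For $a\in\X$, let
\[
u(x)=\int_{|\xi|\le t}e^{\ii\xi\cdot(x-a)}\jx^{-2r}d\xi,\qquad I=u(a)\asymp\Lambda(H)^2 .
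\]
Then $\|u\|^2_{W^r(\R^d)}=(2\pi)^dI$. Let $q\in\Pi_k$ be the Taylor polynomial of $u$ at $a$, so that $q(a)=I$. Lemma \ref{lem:poly}a with $s=\lceil r\rceil$, together with $I\le Ct^d$, gives
\[
\|q\|_{W^r}\le C\sqrt I+Ct^se^{-t}I\le C\sqrt I .
\]
In the Hilbert space $(\Pi_k,\|\cdot\|_{W^r})$, the vector $R_a$ representing evaluation at $a$ therefore has norm at least $c\Lambda(H)$. The Khintchine--Kahane inequality shows that the unit ball of this space has complexity
\[
\frac1n\E_\epsilon\Big\|\sum_i\epsilon_iR_{X_i}\Big\|\ge\frac cn\Big(\sum_i\|R_{X_i}\|^2\Big)^{1/2}\ge\frac{c\Lambda(H)}{\sqrt n}.
\]

\medskip\noindent\textbf{Step 4: The Lower Bound with Uniformly Bounded Derivatives}

Let $\varphi$ be the Fourier transform of a smooth even probability density supported in $\{|\xi|\le d^{-1/2}\}$. It is a Schwartz function, and $\varphi\ge\cos1>1/2$ on $[-1,1]^d$. Divide $\X$ into $t^d$ cubes of side $2/t$, indexed by their centers $a$. Let $q_a\in\Pi_k$ be the Taylor polynomial of $\varphi(t(x-a))$ at $a$. Since $t$ is large, Lemma \ref{lem:poly}a gives $q_a\ge1/2$ on cube $a$. The same lemma and the rapid decay of $\varphi$ and its derivatives give
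\[
\Big\|\sum_a\sigma_aq_a\Big\|_{C^r}\le Ct^r+Ct^{d+r}e^{-t}\le Ct^r\qquad\text{whenever all }|\sigma_a|\le1 .
\]
Let cube $a$ contain $n_a$ observations, and take $\sigma_a$ to be the sign of the sum of their $\epsilon_i$. If $X_i$ is outside cube $a$, then $\E_\epsilon[\epsilon_i\sigma_a]=0$. If it is inside, symmetry and Khintchine's inequality give $\E_\epsilon[\epsilon_i\sigma_a]\ge c/\sqrt{n_a}$. The complexity of $\{f\in\Pi_k:\|f\|_{C^r}\le1\}$ is thus at least $cn^{-1}t^{-r}\sum_a\sqrt{n_a}$.

Each $n_a$ is binomial with mean of order $n/t^d\ge1$. By H\"older's inequality,
\[
\E\sqrt{n_a}\ge(\E n_a)^{3/2}(\E n_a^2)^{-1/2}\ge c\sqrt{n/t^d}.
\]
The expected complexity is therefore at least $ct^{d/2-r}/\sqrt n\asymp\Lambda(H)/\sqrt n$. \qed

\section{Proof of Proposition \ref{prop}}\label{app:prop}

By Lemma \ref{lem:osc}a, it suffices to show that each class is unbounded at every $a\in\X$.

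For part a, define on $\R^m$ the radial entire function
$u_t(y)=\int_{|\xi|\le t}e^{\ii\xi\cdot y}\jx^{-2r}d\xi$.
It satisfies $\|u_t\|^2_{W^r(\R^m)}=(2\pi)^mu_t(0)$, and $u_t(0)\to\infty$ because $r\le m/2$. Put $f_t(x)=u_t(x_1-a_1,\dots,x_m-a_m)$. Multiplying by a fixed smooth cutoff in the remaining variables, and using $\langle(\xi,\xi')\rangle\le\jx\langle\xi'\rangle$, gives $\|f_t\|_{W^r}\le C\|u_t\|_{W^r(\R^m)}$. Hence $f_t(a)/\|f_t\|_{W^r}\to\infty$.

The Taylor polynomials of $f_t$ at $a$ converge to it in every $C^s$ norm. They are polynomials in $\sum_{j\le m}(x_j-a_j)^2$, so they belong to $\cS(1,m)$. They are computed by $m$ squaring units, followed by one polynomial unit and any number of identity units. For $m=1$ a single polynomial unit suffices. Lemma \ref{lem:poly}c transfers the conclusion to $\psi_*$.

For part b, the function $f(x)=(1-\delta^{-1}\sum_j|x_j-a_j|)_+$ is a ReLU network with hidden layers of $2d$ units and one unit. Further ReLU layers can leave it unchanged. It has $f(a)=1$ and $\|f\|_{W^1}^2\le C\delta^{d-2}$, which tends to zero with $\delta$. \qed

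\section{Proof of Theorem \ref{thm:ls}}

\noindent\textbf{Step 1: The Global Bound}

Let $\mathcal L$ and $\mathcal L_n$ be the population and empirical squared losses. Since $|Y|\le B$, every $f\in\F$ satisfies
$\mathcal L_n([\hat f_n]_B)\le\mathcal L_n(\hat f_n)\le\mathcal L_n(f)+1/n$.
The maps $y\mapsto(Y_i-[y]_B)^2$ are $4B$-Lipschitz. Symmetrization and contraction give
\[
\E\mathcal L([\hat f_n]_B)\le\mathcal L(f)+1/n+8B\,\E\Rad(\F).
\]
Subtracting $\mathcal L(f_\star)$ and applying Theorem \ref{thm:main}a proves part a.

\medskip\noindent\textbf{Step 2: Localization}

Fix $\rho\in(m/2,r)$ with $r/(r+\rho)\ge\gamma$, and put $\beta=(1-\rho/r)/2$. Let $\F(z)=\{f\in\F:\|f-f_\star\|_{L^2(P)}^2\le z\}$. If this set is nonempty, fix a member $f_0$. For $f\in\F(z)$, the difference $f-f_0$ lies in $\cS(2H,m)$, and \eqref{eq:interp} gives $\|f-f_0\|_{W^\rho}\le Cz^\beta$. Subtracting a fixed function does not change $\Rad$. Theorem \ref{thm:main}a at order $\rho$ therefore yields
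\[
\E\Rad(\F(z))\le Cz^\beta\Lambda_{\rho,m}(2H)/\sqrt n\le Cz^\beta\sqrt{H/n}.
\]
The excess losses $g_f=(Y-f(X))^2-(Y-f_\star(X))^2$ satisfy $|g_f|\le4B^2$, $\E g_f=\|f-f_\star\|^2_{L^2(P)}$ and $\operatorname{Var}g_f\le16B^2\E g_f$. By contraction, \eqref{eq:bbm} applies with $A=C\sqrt{H/n}$. Here $A^{1/(1-\beta)}=C(H/n)^{r/(r+\rho)}$, so
\[
\E\|\hat f_n-f_\star\|^2_{L^2(P)}\le2\,\E\big[\mathcal L_n(\hat f_n)-\mathcal L_n(f_\star)\big]+C(H/n)^{r/(r+\rho)}.
\]
The expectation on the right is at most $\Delta+1/n$, which proves part b. \qed

\section{Proof of Theorem \ref{thm:stat}}

For part a, write $\Lambda=\Lambda_{r-1,1}$ and apply Lemma \ref{lem:cell} with $|\alpha|=1$. It gives the differentiability. With a single point it also gives $|\partial_jf|\le C\Lambda(2^{|l|}H)$ on $\X_l$. On this range the square is Lipschitz with constant $C\Lambda(2^{|l|}H)$. Symmetrize, split the sum over the cells, and apply contraction and Lemma \ref{lem:cell} in each cell. This gives
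\[
\E\sup_f\big|\cT_{j,n}[f]-\cT_j[f]\big|\le\frac Cn\sum_l\Lambda(2^{|l|}H)^2\,\E\sqrt{n_l}.
\]
Since $n_l$ is an integer and $\theta\le1/2$, we have $\E\sqrt{n_l}\le\E n_l^{1-\theta}\le(Kn2^{-|l|})^{1-\theta}$. The right side is thus at most
\[
C\Lambda(H)^2n^{-\theta}\sum_l2^{-(1-\theta)|l|}\Lambda(2^{|l|})^2 .
\]
The series converges if $r-1\ge d/2$. Otherwise it converges when $1-\theta>(d-2r+2)/(d-1)$, which is the stated condition on $\theta$.

For part b, let $v_t(y)=\int_{-t}^t\xi\sin(\xi y)\jx^{-2r}d\xi$. Then $\|v_t\|_{W^r(\R)}^2=2\pi v_t'(0)$, and $v_t'(0)\to\infty$ because $r\le3/2$. As in Appendix \ref{app:prop}, approximate $v_t(x_j-a_j)$ by its Taylor polynomials and then by single $\psi_*$ units. It follows that $\partial_jf(a)$ is unbounded on $\cD_r^{\psi_*}(1,1)$ for each $a\in\X$, in particular for $a=X_1$. On the other hand, $\cT_j[f]\le C\|f\|_{W^1}^2\le C$ on this class. \qed

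\section{Supporting Lemmas}

\begin{lemma}[Spikes and Oscillations]\label{lem:osc}
\leavevmode
\begin{enumerate}
\item If $\F=-\F$, then $\Rad(\F)\ge n^{-1}\sup_{f\in\F}|f(X_1)|$.
\item Let $(g_k)$ be uniformly bounded on $[-1,1]$ with Young measure $(\nu_t)$, and let $\ell(t)$ be half the diameter of the support of $\nu_t$. For almost every $(t_1,\dots,t_n)\in[-1,1]^n$,
\[
\E_\epsilon\limsup_{k\to\infty}\sum_{i=1}^n\epsilon_ig_k(t_i)\ge\sum_{i=1}^n\ell(t_i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part a is Jensen's inequality applied to $\epsilon_2,\dots,\epsilon_n$.

For part b, fix the signs and a positive integer $\lambda$. Testing against indicators of boxes shows that
\[
\prod_ie^{\lambda\epsilon_ig_k(t_i)}\to\prod_i\int e^{\lambda\epsilon_iy}\,\nu_{t_i}(dy)
\qquad\text{weak-$*$ in }L^\infty([-1,1]^n).
\]
By Fatou's lemma, the weak-$*$ limit of a bounded sequence is almost everywhere at most its pointwise upper limit. Take logarithms, divide by $\lambda$, and let $\lambda\to\infty$. Almost everywhere,
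\[
\limsup_k\sum_i\epsilon_ig_k(t_i)\ge\sum_i\max\{\epsilon_iy:y\in\operatorname{supp}\nu_{t_i}\}.
\]
Averaging over the signs proves the claim.
\end{proof}

\begin{lemma}[Band-Limited Majorant of a Union of Subspaces]\label{lem:maj}
Let $U_1,\dots,U_H$ be subspaces of $\R^d$ of dimension at most $m$. There is a continuous function $F:\R^d\to[0,1]$ with the following properties.
\begin{enumerate}
\item $F=1$ on each $U_h$.
\item $F$ is the Fourier transform of a distribution supported in the closed unit ball.
\item $\int_{|\xi|\le t}F(\xi)\,d\xi\le CHt^m$ for all $t\ge1$, where $C$ depends only on $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Work in complex $L^2$ of the uniform probability measure on $\Omega=\{|x|\le1/2\}$. Let $E_h$ be conditional expectation given the orthogonal projection of $x$ on $U_h$. Let $V$ be the closed span of the ranges of $E_1,\dots,E_H$, and let $P_V$ be the orthogonal projection on $V$. With $e_\xi(x)=e^{\ii\xi\cdot x}$, define
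\[
F(\xi)=\|P_Ve_\xi\|^2 .
\]
The function $F$ is continuous with values in $[0,1]$. Part a holds because $e_\xi\in V$ for $\xi\in U_h$.

For a unit vector $v$, the function $\xi\mapsto|\langle e_\xi,v\rangle|^2$ is the Fourier transform of an autocorrelation supported in $\Omega-\Omega$, which is the unit ball. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
\int_{\R^d}|\langle e_\xi,v\rangle|^2d\xi=(2\pi)^d/|\Omega| .
\end{equation}
The sum of these functions over an orthonormal basis of $V$ converges to $F$ pointwise and boundedly, and hence as tempered distributions. This proves part b.

For part c, let $Q_k$ be the orthogonal projection on $\Pi_k$. In orthonormal coordinates $(y,z)\in U_h\times U_h^\perp$,
\[
E_h[y^\alpha z^\beta]=c_\beta\,y^\alpha\big(\tfrac14-|y|^2\big)^{|\beta|/2},
\]
where $c_\beta=0$ if $|\beta|$ is odd. Thus $E_h$ maps $\Pi_k$ to polynomials in $y$ of degree at most $k$, a space of dimension at most $(k+1)^m$. Being self-adjoint, $E_h$ commutes with $Q_k$. It follows that
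\[
Q_kV\subset E_1\Pi_k+\dots+E_H\Pi_k\subset V .
\]
Therefore $Q_k$ commutes with $P_V$, and $P_VQ_k$ is an orthogonal projection of rank at most $H(k+1)^m$. Moreover,
\[
F(\xi)\le\|P_VQ_ke_\xi\|^2+\|e_\xi-Q_ke_\xi\|^2 .
\]
Take $k=\lceil e^2t\rceil$. By \eqref{eq:planch}, the first term has integral at most $CHt^m$ over $\R^d$. For $|\xi|\le t$, Taylor's theorem gives $\|e_\xi-Q_ke_\xi\|\le t^{k+1}/(k+1)!\le e^{-t}$. The second term thus contributes at most $Ct^de^{-2t}\le C$.
\end{proof}

\begin{lemma}[Rademacher Bound on One Cell]\label{lem:cell}
Let $1\le m<d$, and let $\alpha$ be a multi-index with $|\alpha|\le1$ and $\rho=r-|\alpha|>m/2$. For $f\in\cS_r(H,m)$, the derivative $\partial^\alpha f$ exists and is continuous in the open cube. For any points $x_1,\dots,x_\nu$ in a cell $\X_l$ of \eqref{eq:cells},
\[
\E_\epsilon\sup_{f\in\cS_r(H,m)}\Big|\sum_{i=1}^\nu\epsilon_i\,\partial^\alpha f(x_i)\Big|\le C\sqrt\nu\,\Lambda_{\rho,m}(2^{|l|}H),
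\]
where $C$ depends only on $d$ and $r$.
\end{lemma}

\begin{proof}
We represent $f$ on the cell through a Fourier multiplier of small mass. We then bound the random sum using only that mass.

\medskip\noindent\textbf{Step 1: A Multiplier Adapted to the Cell}

Put $N=2^{|l|}H$, $\delta_j=2^{-l_j-1}$ and $D=\operatorname{diag}(\delta_1,\dots,\delta_d)$. Given $f=\sum_hg_h(A_h\,\cdot)$, let $U_h$ be the row space of $A_h$. Apply Lemma \ref{lem:maj} to the subspaces $DU_h$, and set $\Phi(\xi)=F(D\xi)$. Then $\Phi=1$ on each $U_h$. Also $\Phi=\hat\phi$ for a distribution $\phi$ supported in the box $\prod_j[-\delta_j,\delta_j]$. Since $\|D\|\le1$ and $\det D=2^{-|l|-d}$,
\begin{equation}\label{eq:mass}
0\le\Phi\le1,\qquad\int_{|\xi|\le t}\Phi\le CNt^m\quad(t\ge1).
\end{equation}
Summing over dyadic shells shows that $\int\Phi\jx^{-2\rho}d\xi<\infty$.

\medskip\noindent\textbf{Step 2: A Reproducing Formula}

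The image of $\phi$ under orthogonal projection on $U_h$ is a compactly supported distribution with Fourier transform $\Phi|_{U_h}=1$. It is therefore the Dirac mass at zero. Hence $\phi*G=G$ for every smooth $G$ that depends only on the projection on $U_h$.

Let $\chi_\eta=\eta^{-d}\chi(\cdot/\eta)$ be a compactly supported mollifier. The function $\chi_\eta*f$ is a sum of such functions $G$, so $\chi_\eta*f=\phi*\chi_\eta*f$. Choose $u$ equal to $f$ almost everywhere on $\X$, with $\|u\|_{W^r(\R^d)}\le2$. Let $O=\{x:|x_j|<1-\delta_j\text{ for all }j\}$, an open set containing $\X_l$. For $x\in O$ and small $\eta$, the value $\phi*\chi_\eta*f(x)$ involves $f$ only on $\X$. Thus
\[
\chi_\eta*f(x)=\phi*\chi_\eta*u(x)=(2\pi)^{-d}\int\Phi(\xi)\hat\chi(\eta\xi)\hat u(\xi)e^{\ii\xi\cdot x}d\xi .
\]
By Cauchy--Schwarz and Step 1, $\jx^{|\alpha|}\Phi\hat u$ is integrable. We may let $\eta\to0$ and differentiate under the integral, obtaining
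\[
\partial^\alpha f(x)=(2\pi)^{-d}\int(\ii\xi)^\alpha\Phi(\xi)\hat u(\xi)e^{\ii\xi\cdot x}d\xi,\qquad x\in O .
\]
This proves the continuity claim. With $Z(\xi)=\sum_i\epsilon_ie^{\ii\xi\cdot x_i}$, Cauchy--Schwarz and $\Phi^2\le\Phi$ give
\begin{equation}\label{eq:cs}
\Big|\sum_i\epsilon_i\,\partial^\alpha f(x_i)\Big|^2\le C\int\Phi(\xi)|Z(\xi)|^2\jx^{-2\rho}d\xi .
\end{equation}

\medskip\noindent\textbf{Step 3: A Bound Independent of the Multiplier}

Let $\tau=N^{1/(d-m)}$, and fix $q>1$ with $(d-m)/q<2\rho-m$. On $\{|\xi|\le\tau\}$ use $\Phi\le1$. On the shell $\{2^{a-1}\tau<|\xi|\le2^a\tau\}$, for $a\ge1$, use H\"older's inequality. By \eqref{eq:mass}, the integral of $\Phi^{q/(q-1)}$ over this shell is at most $C2^{am}\tau^d$. The integral in \eqref{eq:cs} is therefore at most
\[
\int_{|\xi|\le\tau}|Z|^2\jx^{-2\rho}d\xi
+C\sum_{a\ge1}(2^a\tau)^{-2\rho}(2^{am}\tau^d)^{1-1/q}\Big(\int_{|\xi|\le2^a\tau}|Z|^{2q}d\xi\Big)^{1/q}.
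\]
This expression does not depend on $f$. For every $\xi$ we have $\E_\epsilon|Z(\xi)|^2=\nu$, and Khintchine's inequality gives $\E_\epsilon|Z(\xi)|^{2q}\le C\nu^q$. By Jensen's inequality and \eqref{eq:Lam}, the expectation of the expression is at most
\[
\nu\int_{|\xi|\le\tau}\jx^{-2\rho}d\xi+C\nu\,\tau^{d-2\rho}\sum_{a\ge1}2^{-a(2\rho-m-(d-m)/q)}
\le C\nu\,\Lambda_{\rho,m}(N)^2 .
\]
Taking square roots completes the proof.
\end{proof}

\begin{lemma}[Polynomials as Networks]\label{lem:poly}
\leavevmode
\begin{enumerate}
\item Let $a\in\X$ and $t\ge1$. Let $u(x)=\int e^{\ii\xi\cdot(x-a)}\omega(d\xi)$, where $\omega$ is a finite positive even measure on $\{|\xi|\le t\}$. If $k\ge7\sqrt d\,t$, the Taylor polynomial $q\in\Pi_k$ of $u$ at $a$ satisfies $\|u-q\|_{C^s}\le(et)^se^{-t}\omega(\R^d)$ for every integer $s\ge0$.
\item If $H\ge(k+1)^{d-m}$, every member of $\Pi_k$ belongs to $\cS(H,m)$, with polynomial components.
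\item There is a bounded, infinitely differentiable, $1$-Lipschitz function $\psi_*$ with the following property. Any network of width $H$ and depth $L$ in which each unit has its own polynomial activation is a limit of members of $\cN_{\psi_*}(H,L)$ in every $C^s$ norm.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts b and c are versions of known facts \citep{geuchen2024,mp1999}. We include the short proofs.

For part a, note that $|\xi\cdot(x-a)|\le z:=2\sqrt d\,t$ on $\X$. A derivative of order at most $s$ of the Taylor remainder of $e^{\ii\xi\cdot(x-a)}$ is bounded by
\[
t^s\sum_{j\ge0,\ j>k-s}\frac{z^j}{j!}\le t^se^{s-k}e^{ez}\le(et)^se^{-t}.
\]
Integrate this bound against $\omega$.

For part b, write $x=(x',y_0,\dots,y_{d-m})$ with $x'\in\R^{m-1}$. For $j\le k$, regard $(y_0+\sum_{i\ge1}z_iy_i)^j$ as a polynomial in $z\in\R^{d-m}$. Its coefficients include nonzero multiples of all monomials of degree $j$ in $y$. Lagrange interpolation expresses these coefficients as linear combinations of its values on $\{0,\dots,k\}^{d-m}$. Multiplying by monomials in $x'$, we write any member of $\Pi_k$ as a sum over this grid of polynomials in the $m$ linear forms $(x',y_0+\sum_iz_iy_i)$.

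For part c, enumerate the univariate polynomials with rational coefficients as $p_1,p_2,\dots$. Take $\chi\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and set
\[
\psi_*(y)=\sum_{i\ge1}c_i\,(\chi p_i)(y-4i).
\]
The terms have disjoint supports. Choose $c_i>0$ so small that each term and its derivative are bounded by one. Given a rational polynomial $p$ and a positive integer $R$, choose $i$ with $p_i=p(R\,\cdot)$. Then $p(y)=c_i^{-1}\psi_*(4i+y/R)$ for $|y|\le R$. The input of each unit is bounded on $\X$, and the factor $c_i^{-1}$ can be absorbed in the next layer. Networks with rational polynomial activations are thus represented exactly. Approximating real coefficients by rational ones completes the proof.
\end{proof}

\section{Key Inequalities and Standard Results}\label{app:ineq}

\paragraph{Young measures \citep{ball1989}.}
Every uniformly bounded sequence of measurable functions on $[-1,1]$ has a subsequence $(g_k)$ with a Young measure. This is a measurable family $(\nu_t)$ of probability measures on a fixed compact interval such that, for every continuous $\Theta$, the functions $\Theta(g_k)$ converge weak-$*$ in $L^\infty[-1,1]$ to $t\mapsto\int\Theta\,d\nu_t$.

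\paragraph{Extension and interpolation \citep[Chapter VI]{stein1970}.}
There is one linear extension operator from $\X$ to $\R^d$ that is bounded on the classical Sobolev spaces of all integer orders. By interpolation it is bounded from $W^r$ to $W^r(\R^d)$ for all $r\ge0$. Consequently $\|f\|_{W^r}\le C\|f\|_{C^{\lceil r\rceil}}$, and H\"older's inequality on the Fourier side gives
\begin{equation}\label{eq:interp}
\|f\|_{W^\rho}\le C\|f\|_{L^2(\X)}^{1-\rho/r}\|f\|_{W^r}^{\rho/r},\qquad0<\rho<r .
\end{equation}

\paragraph{Khintchine--Kahane inequality \citep{lt1991}.}
For vectors $v_i$ in a Hilbert space and $1\le q<\infty$, the quantity $(\E\|\sum_i\epsilon_iv_i\|^q)^{1/q}$ is comparable to $(\sum_i\|v_i\|^2)^{1/2}$, with constants depending only on $q$.

\paragraph{Symmetrization and contraction \citep{lt1991}.}
Write $\mathbb P_n$ for the sample mean. For a separable class of integrable functions,
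\[
\E\sup_g|\mathbb P_ng-\E g|\le2\,\E\sup_g\Big|\frac1n\sum_i\epsilon_ig(X_i,Y_i)\Big|,
\]
and the one-sided versions hold without absolute values. If $\Theta_1,\dots,\Theta_n$ are $\lambda$-Lipschitz, then
\[
\E_\epsilon\sup_f\sum_i\epsilon_i\Theta_i(f(X_i))\le\lambda\,\E_\epsilon\sup_f\sum_i\epsilon_if(X_i).
\]
When all $\Theta_i(0)=0$, this also holds with absolute values on both sides and constant $2\lambda$.

\paragraph{Localization \citep[Theorem 3.3]{bbm2005}.}
Suppose that $|g|\le b$ and $\operatorname{Var}g\le b\,\E g$ for all $g\in\mathcal G$. Suppose also that $\E\Rad\{g\in\mathcal G:\E g\le z\}\le Az^\beta$ for all $z>0$, where $0<\beta\le1/2$. Integrating the tail bound of the cited theorem gives
\begin{equation}\label{eq:bbm}
\E\sup_{g\in\mathcal G}\big(\E g-2\mathbb P_ng\big)\le C\big(A^{1/(1-\beta)}+b/n\big),
\end{equation}
with an absolute constant $C$.

\end{document}
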